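# Approximating Any Price-of-Anarchy Profile by a Linear-Quadratic Mean-Field Game with Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear-quadratic large-population models, the value of mean-field-type control (MC) never exceeds the equilibrium cost of the mean-field game (MG). This paper shows that, under multiplicative common noise, this is essentially the only constraint on their ratio. We construct one system with constant coefficients, identity weights and a scalar common noise that has the following property. Given $\varepsilon>0$ and a continuous function $\rho\ge1$ with $\rho(0)=1$, the terminal coupling matrix can be chosen so that, for every horizon $T$, the equilibrium is unique and the ratio is within a factor $1+\varepsilon$ of $\rho(T)$. For a second such system, no algorithm can tell from a rational coupling matrix whether the ratio is at most $1+\varepsilon$ on all horizons or is unbounded. Finally, on an open set of 22-dimensional models, the long-horizon MC value is small while the MG cost tracks an orbit of a perturbed Lorenz system.

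## I. Introduction

This paper asks how much more can be said about the relation between the mean-field game (MG), the mean-field team (MT) and mean-field-type control (MC) in the linear-quadratic (LQ) setting. We first recall the relevant work.

### A. MG, MT and MC problems

Agents in MG minimize their own costs [2], [3]. Agents in MT minimize the sum of all costs [4], and MC is the control problem of a representative agent [5]. Graber [6] identified LQ games with common noise that are equivalent to MC problems.

Huang, Qiu, Wang and Wu [1] compared all three problems in one model. They showed that MT and MC lead to the same strategy, and that the values satisfy
$$J^{\rm MC}\le J^{\rm MG}. \tag{1}$$
They also gave a sufficient condition for equality, and suggested using MG or MC as a substitute for MT. For MG to serve in this way, one needs some converse to (1).

### B. Efficiency of MG

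The ratio $J^{\rm MG}/J^{\rm MC}$ is called the price of anarchy. Carmona, Graves and Tan [7] computed it for a class of LQ models, characterized when it equals one, and studied its limits for extreme coefficients. Cardaliaguet and Rainer [8] estimated the difference of the two values in nonlinear models. To our knowledge, it has not been determined which functions of the horizon can occur as this ratio.

### C. Riccati equations and universality

The MG strategy comes from an asymmetric Riccati equation. Without multiplicative noise, Radon's lemma reduces this equation to a linear system [9], and its long-time behavior is studied in [10]. For discrete-time LQ games with finitely many players, cycles and bounded nonconvergent Riccati orbits have been observed numerically [11].

Embedding arbitrary dynamics into a given class of equations is an established strategy. See [12] for potential wells and [13], [14] for learning in games. We also borrow four tools:

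- the lift of polynomial equations to quadratic ones [15];
- the universal differential equation of Bournez and Pouly [16];
- the analytic encoding of Diophantine equations [17], [18];
- the realization of vector fields on invariant manifolds [19].

### D. Outline and comparison

The contributions are as follows.

1. For one fixed system, varying only the terminal coupling matrix approximates every continuous profile $\rho\ge1$ with $\rho(0)=1$, with uniformly small relative error on $[0,\infty)$ (Theorem 1).
2. Near-efficiency on all horizons cannot be distinguished algorithmically from unbounded inefficiency, even when the equilibrium is always unique (Theorem 2).
3. The MG cost can follow a perturbed Lorenz flow on an open set of models with positive definite weights (Theorem 3).

There are two main difficulties. First, a scalar common noise adds only one term of the form $C_0^\top P\,\mathcal C_0$ to the Riccati equation, and such a term cannot increase rank. Lemma 2 nevertheless uses it to apply arbitrary linear maps. Second, the nonlinear term of the Riccati equation is control effort, so a simulation is itself charged to $J^{\rm MG}$. Proposition 2 makes this charge negligible, however fast the simulated solution grows.

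Section II formulates the problems. Section III contains the construction, the results and the example. Section IV concludes.

***Notation:*** $W_0,\dots,W_N$ are independent scalar Brownian motions, and $\mathbb E_0$ is conditional expectation given $W_0$. The set $\mathcal U_i$ consists of the square-integrable controls progressively measurable with respect to $(W_0,W_i)$. A prime denotes differentiation in the time to go $\tau=T-t$. The $e_j$ are coordinate vectors. Blocks in $\operatorname{diag}(\cdots)$ may be rectangular.

## II. Problem formulation

We use the model of [1]. Agent $i$ has state $x_i\in\mathbb R^n$, control $u_i\in\mathbb R^m$ and initial state $x_0$. With $x^{(N)},u^{(N)}$ denoting population averages,
$$
\begin{aligned}
dx_i={}&(Ax_i+\bar Ax^{(N)}+Bu_i+\bar Bu^{(N)})dt+(Cx_i+\bar Cx^{(N)}+Du_i+\bar Du^{(N)})dW_i\\
&+(C_0x_i+\bar C_0x^{(N)}+D_0u_i+\bar D_0u^{(N)})dW_0,\\
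\mathcal J_i={}&\tfrac12\mathbb E\Big\{\int_0^T\big[\|x_i-\Gamma_1x^{(N)}\|_Q^2+\|u_i\|_R^2\big]dt+\|x_i(T)-\Gamma_2x^{(N)}(T)\|_G^2\Big\}.
\end{aligned}\tag{2}
$$

**(MT):** Minimize $\sum_i\mathcal J_i$ over $\mathcal U_1\times\dots\times\mathcal U_N$.

**(MC):** Replace $(x^{(N)},u^{(N)})$ by $(\mathbb E_0x_i,\mathbb E_0u_i)$ and minimize over $\mathcal U_i$. The value is $J_T^{\rm MC}$.

**(MG):** Replace $(x^{(N)},u^{(N)})$ by exogenous $W_0$-adapted processes $(\bar m,\bar w)$. An equilibrium is an optimal pair $(\breve x_i,\breve u_i)$ with $\bar m=\mathbb E_0\breve x_i$ and $\bar w=\mathbb E_0\breve u_i$. Its cost is $J_T^{\rm MG}$.

The last problem is the limiting game (MG)$^*$ of [1]. Throughout we assume

**(A1)** All coefficients are constant, and $Q,R,G>0$.

We call $(A,B,C_0)$ a *basic system* when all other dynamic coefficients vanish and $Q=R=G=\Gamma_1=I$. Its only free parameter is $\Gamma_2$. For $\Gamma_2=I$, the MG and MC strategies coincide [1, Lemma 1].

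*Remark 1:* In a basic system, agents who use the same $W_0$-adapted control have the same state. Jensen's inequality, applied first to the average over agents and then to $\mathbb E_0$, shows that such controls are optimal in (MT) and (MC). Thus the optimal team cost per agent equals $J_T^{\rm MC}$ for every $N$, and Theorems 1 and 2 also compare MG with MT.

## III. Relations between (MC) and (MG)

### A. Existing results

Write $\mathcal A=A+\bar A$, and define $\mathcal B,\mathcal C,\mathcal D,\mathcal C_0,\mathcal D_0$ in the same way. Put
$$
\begin{aligned}
\mathcal R_1&=R+D^\top P_1D+D_0^\top P_1D_0,&K_1&=\mathcal R_1^{-1}(B^\top P_1+D^\top P_1C+D_0^\top P_1C_0),\\
\mathcal R_3&=R+D^\top P_1\mathcal D+D_0^\top P_3\mathcal D_0,&K_3&=\mathcal R_3^{-1}(B^\top P_3+D^\top P_1\mathcal C+D_0^\top P_3\mathcal C_0).
\end{aligned}
$$
In the time to go, the Riccati equations of [1] for the game are
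$$P_1'=P_1A+A^\top P_1+C^\top P_1C+C_0^\top P_1C_0-K_1^\top\mathcal R_1K_1+Q,\tag{RE1}$$
$$
\begin{aligned}
P_3'={}&P_3\mathcal A+A^\top P_3+C^\top P_1\mathcal C+C_0^\top P_3\mathcal C_0\\
&-(P_3\mathcal B+C^\top P_1\mathcal D+C_0^\top P_3\mathcal D_0)K_3+Q(I-\Gamma_1),
\end{aligned}\tag{RE3}
$$
with $P_1(0)=G$ and $P_3(0)=G(I-\Gamma_2)$. Under (A1), equation (RE1) has a global solution $P_1\ge0$ [20, Ch. 6]. All our models will satisfy

**(A2)** (RE3) has a solution on $[0,\infty)$ with $\mathcal R_3$ invertible.

The following feedback is derived in [1]. We include the standard uniqueness argument.

**Lemma 1.** *Under (A1)–(A2), for every $T$ and $x_0$, (MG) has exactly one equilibrium, namely*
$$\breve u_i(t)=-K_1(T-t)(\breve x_i-\mathbb E_0\breve x_i)-K_3(T-t)\mathbb E_0\breve x_i.\tag{3}$$

*Proof:* By convexity, equilibria are the solutions of the (MC) state equation coupled with
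$$
\begin{aligned}
&dl=-[A^\top l+C^\top\varsigma+C_0^\top\varsigma^0+Q(x_i-\Gamma_1\mathbb E_0x_i)]dt+\varsigma\,dW_i+\varsigma^0dW_0,\\
&l(T)=G(x_i-\Gamma_2\mathbb E_0x_i)(T),\qquad Ru_i+B^\top l+D^\top\varsigma+D_0^\top\varsigma^0=0.
\end{aligned}
$$
Let $l^*=P_1(x_i-\mathbb E_0x_i)+P_3\mathbb E_0x_i$. Itô's formula shows that (3) and $l=l^*$ give a solution.

For an arbitrary solution, subtract $l^*$ and its two diffusion coefficients from $(l,\varsigma,\varsigma^0)$, and call the difference $\Xi$. The last equation expresses $u_i$ as the feedback (3) plus a linear function of $(\Xi,\mathbb E_0\Xi)$. By (RE1) and (RE3), the state cancels from the drift of $l-l^*$. Hence $\Xi$ solves a homogeneous linear backward equation with bounded coefficients and zero terminal value. The usual $L^2$ estimate gives $\Xi=0$. ∎

We also use three published theorems.

**(F1)** [16, Thm. 1.3] There is a polynomial vector field $f$ with rational coefficients such that, for every continuous $\phi:\mathbb R\to\mathbb R$ and every $\delta>0$, some solution of $y'=f(y)$ exists on $\mathbb R$ and satisfies $|y_1-\phi|\le\delta$.

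**(F2)** [21] There is an integer polynomial $\mathsf p(\ell,n_1,\dots,n_s)$ such that no algorithm decides, given $\ell\in\mathbb N$, whether $\mathsf p(\ell,\cdot)$ has an integer zero.

**(F3)** [22], [23] Let a vector field depend smoothly on $\epsilon$ and on a bounded parameter $\varpi$, and be independent of $\varpi$ at $\epsilon=0$. Suppose that at $\epsilon=0$ it vanishes on a smooth graph over $\mathbb R^3$, along which all but three eigenvalues of the Jacobian have negative real part. Then, over any ball and for small $\epsilon$, the graph continues to a locally invariant graph that is jointly $C^3$ in all variables. A neighborhood of this graph has a projection onto it that is continuous, also in $\varpi$. Each orbit in the neighborhood approaches the orbit of its projection exponentially, as long as the latter stays over the ball.

### B. Construction of the decentralized strategies

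We first study the constant-coefficient equation
$$X'=\mathbf A_1X+X\mathbf A_2+\mathbf C_1X\mathbf C_2+X\mathbf SX,\qquad X\in\mathbb R^{p\times q}.\tag{4}$$

#### 1) Applying a linear map

Fix integers $\kappa,L\ge1$ and $\mu\in\{0,1\}$. Put $\partial=d/d\tau+\mu$ and $r=2L+2$. For an input $s(\tau)\in\mathbb R^\kappa$, consider
$$
\begin{aligned}
\partial Y_{ab}&=Y_{a-1,b}+Y_{a,b-1}+1_{\{a=b=0\}}\,s,\\
\partial Z_{(a,j),(b,l)}&=Z_{(a,j-1),(b,l)}+Z_{(a,j),(b,l-1)}+1_{\{j=l=0\}}\,Y_{ab}.
\end{aligned}\tag{5}
$$
The indices are nonnegative, with $a+j\le L$ and $b+l\le L$. Terms with a negative index are zero. Each unknown is a column in $\mathbb R^\kappa$. We regard $Y$ and $Z$ as block matrices, with index pairs ordered lexicographically.

**Lemma 2.** *Let $\mathcal L:\mathbb R^\kappa\to\mathbb R^{p_0\times(L+1)}$ be linear. There are constant matrices $E_1,E_2$ such that, for every smooth $\xi(\tau)$, system (5) with $s=\partial^r\xi$ has a solution satisfying*
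$$E_1ZE_2=\mathcal L(\xi).$$
*This solution is linear in $\xi$ and its derivatives. Moreover $\|E_2\|\le1$, and a column of $E_2$ is zero whenever that column of $\mathcal L$ vanishes identically.*

*Proof:* By Pascal's rule, (5) is solved by
$$Y_{ab}=\binom{a+b}{a}\partial^{\,r-1-a-b}\xi,\qquad Z_{(a,j),(b,l)}=\binom{a+b}{a}\binom{j+l}{j}\partial^{\,r-2-a-b-j-l}\xi .$$
The submatrix of $Z$ with $a+j=b+l=L$ equals $\mathsf H\otimes\xi$, where
$$\mathsf H_{ab}=\binom{a+b}{a}\binom{2L-a-b}{L-a}=(2L+1)!\int_0^1\frac{t^a(1-t)^{L-a}}{a!\,(L-a)!}\,\frac{t^b(1-t)^{L-b}}{b!\,(L-b)!}\,dt .$$
This is a Gram matrix of linearly independent polynomials, so it is invertible.

Write $\mathcal L(\xi)=[\mathcal L_0\xi,\dots,\mathcal L_L\xi]$. Then
$$[\mathcal L_0,\dots,\mathcal L_L]\,(\mathsf H^{-1}\otimes I)\,(\mathsf H\otimes\xi)=\mathcal L(\xi).$$
Let $E_1$ select the rows of the submatrix and then apply the first two factors above. Let $E_2$ select its columns, replacing column $b$ by zero when $\mathcal L_b=0$. ∎

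#### 2) Closing the loop

Add an unknown $V\in\mathbb R^{p_0\times(L+1)}$, and let $z$ consist of $\kappa$ specified entries of one column of $V$. Given matrices $\Lambda,\Sigma$ and a number $\epsilon$, impose
$$s'=\epsilon(\Lambda s+z),\qquad \partial V=V\Sigma V+E_1ZE_2 .\tag{6}$$

**Lemma 3.** *System (5)–(6) is the restriction of an equation (4) to the matrices $X=\operatorname{diag}(s,Y,Z,V)$. In particular, (4) is solved by using the blocks of Lemma 2 whenever*
$$\partial V=V\Sigma V+\mathcal L(\xi),\qquad \partial^r(\xi'-\epsilon\Lambda\xi)=\epsilon z.\tag{7}$$

*Proof:* Let $N_Y,N_Z$ be the strictly lower triangular shifts $a\mapsto a+1$ and $(a,j)\mapsto(a,j+1)$. Set
$$
\begin{aligned}
\mathbf A_1&=\operatorname{diag}\big(\epsilon\Lambda,\ N_Y\otimes I-\tfrac\mu2I,\ N_Z\otimes I-\tfrac\mu2I,\ -\tfrac\mu2I\big),\\
\mathbf A_2&=\operatorname{diag}\big(0,\ N_Y^\top-\tfrac\mu2I,\ N_Z^\top-\tfrac\mu2I,\ -\tfrac\mu2I\big),\qquad \mathbf S=\operatorname{diag}(0,0,0,\Sigma).
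\end{aligned}
$$
Number the diagonal blocks $X_k$ cyclically. The only remaining term in the equation for $X_k$ has the form $F_kX_{k-1}\tilde F_k$ with $\|\tilde F_k\|\le1$. For the block $s$, we put the factor $\epsilon$ in $F_k$.

Place $F_k$ in block $(k,k-1)$ of $\mathbf C_1$ and $\tilde F_k$ in block $(k-1,k)$ of $\mathbf C_2$, with zeros elsewhere. Then $\mathbf C_1X\mathbf C_2$ is block diagonal and supplies exactly these terms. Note that $\|\mathbf C_2\|\le1$. ∎

#### 3) Inserting a polynomial equation

Let $f$ be a polynomial vector field on $\mathbb R^d$ of degree at most $\nu$, where $\nu\ge1$. After adding a coordinate, we may assume $d\ge2$ and $f_d=1$. For a polynomial $\phi(y)$, write $\phi'=f\cdot\nabla\phi$. Take
$$\mu=0,\quad\Lambda=0,\quad\epsilon=1,\quad L=d+4,\quad\alpha=(r+3)\nu,\quad g(y)=\gamma(1+|y|^2)^\alpha .$$
The positive integer $\gamma$ will be fixed in the proof of Proposition 2.

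We first write $\psi:=y_1'$ as the product of a very small and a very large vector. Define the polynomials
$$\hat{\mathbf b}=\big(\tfrac12\psi,\ 1,\ y_d\big)^\top,\qquad \hat{\mathbf c}=\big(1,\ \tfrac12\psi-g\psi y_d,\ g\psi\big)^\top,$$
$$\mathbf a=(\hat{\mathbf b}'-g\hat{\mathbf b})e_2^\top+e_1(\hat{\mathbf c}'+g\hat{\mathbf c})^\top-\tfrac12\psi'e_1e_2^\top .$$
Direct calculation gives $\hat{\mathbf c}^\top\hat{\mathbf b}=\psi$ and
$$\hat{\mathbf c}^\top(\hat{\mathbf b}'-g\hat{\mathbf b})=(\hat{\mathbf c}'+g\hat{\mathbf c})^\top\hat{\mathbf b}=\tfrac12\psi' .$$
Hence $\mathbf a\hat{\mathbf b}=\hat{\mathbf b}'-g\hat{\mathbf b}$ and $\mathbf a^\top\hat{\mathbf c}=\hat{\mathbf c}'+g\hat{\mathbf c}$.

Let $y$ solve $y'=f(y)$ on $[0,\infty)$, and let $\beta'=-g\beta$ with $\beta(0)=\beta_0>0$. Then $\mathbf b=\beta\hat{\mathbf b}$ and $\mathbf c=\hat{\mathbf c}/\beta$ satisfy
$$\mathbf b'=\mathbf a\mathbf b,\qquad \mathbf c'=\mathbf a^\top\mathbf c,\qquad y_1'=\mathbf c^\top\mathbf b.\tag{8}$$

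Next choose $k\ge d\alpha$ so that $\mathbf a'-\mathbf a^2$ has degree at most $k$. Let $\xi(y)\in\mathbb R^\kappa$ list all monomials of degree at most $k$. Put
$$z=\partial^{r+1}\xi,\qquad v=(y_1^\alpha,\dots,y_d^\alpha)^\top.$$
The polynomial $z'$ has degree at most $k+\alpha-\nu$. Every monomial of degree greater than $k$ is divisible by some $y_j^\alpha$. Therefore
$$z'=Uv+w,\qquad\deg U\le k-\nu,\qquad\deg w\le k,$$
for a polynomial matrix $U$ and a polynomial vector $w$.

Set $V=\operatorname{diag}(V_1,V_2)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where
$$
V_1=\begin{pmatrix}U&z\\0&v\end{pmatrix},\quad
\Sigma_1=\begin{pmatrix}0&I_d\\0&0\end{pmatrix},\quad
V_2=\begin{pmatrix}1&0\\y_1&\mathbf c^\top\\\mathbf b&\mathbf a\end{pmatrix},\quad
\Sigma_2=\begin{pmatrix}0&0&0\\0&0&I_3\end{pmatrix}.
$$
The matrix $V$ has $d+5=L+1$ columns. By (8),
$$V'-V\Sigma V=\operatorname{diag}\left(\begin{pmatrix}U'&w\\0&v'\end{pmatrix},\begin{pmatrix}0&0\\0&0\\0&\mathbf a'-\mathbf a^2\end{pmatrix}\right).$$
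Every entry on the right is a polynomial of degree at most $k$. So the right side equals $\mathcal L(\xi)$ for a linear map $\mathcal L$, and (7) holds.

Lemma 3 now gives a global solution $X$ of (4). The coefficients of (4) depend only on $f$ and $\gamma$, and they are rational if $f$ is.

#### 4) The game

Let $o$ be the index of the column of $X$ that contains the first column of $V_2$. Define a basic system on $\mathbb R^p\times\mathbb R^q$ by
$$A=\operatorname{diag}(\mathbf A_1^\top,\mathbf A_2),\quad C_0=\operatorname{diag}(\mathbf C_1^\top,\mathbf C_2),\quad B=\begin{pmatrix}-\mathbf S^\top\\I-e_oe_o^\top\end{pmatrix},\quad x_0=\begin{pmatrix}0\\e_o\end{pmatrix}.\tag{9}$$
Let $\eta\in\mathbb R^q$ denote the second part of the state.

**Proposition 1.** *For the system (9), take $\Gamma_2=I-\begin{pmatrix}0&X(0)\\0&0\end{pmatrix}$. Then (A2) holds, and the equilibrium satisfies*
$$\breve u_i=\mathbf SX(T-t)\eta,\qquad d\eta=(\mathbf A_2\eta+\breve u_i)dt+\mathbf C_2\eta\,dW_0,$$
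$$2J_T^{\rm MG}=\mathbb E\int_0^T|\breve u_i|^2dt+\mathbb E|X(0)\eta(T)|^2.\tag{10}$$

*Proof:* Row $o$ of $\mathbf S$ is zero, so the lower left block of $BB^\top$ is $-\mathbf S$. Substituting $P_3=\begin{pmatrix}0&X\\0&0\end{pmatrix}$ therefore turns (RE3) into (4). Also $\mathcal R_3=I$, so (A2) holds.

Under (3), the process $\breve x_i-\mathbb E_0\breve x_i$ solves a homogeneous linear equation starting at zero, and so vanishes. The formulas now follow from (2) and (3). ∎

### C. Relations of the value functions

**Proposition 2.** *For every polynomial vector field $f$, the integer $\gamma$ can be chosen so that (9) has the following property. For every solution $y$ of $y'=f(y)$ on $[0,\infty)$ and every $\delta>0$, there is $\Gamma_2$ such that (A2) holds and, for all $T\ge0$,*
$$1\le 2J_T^{\rm MC}\le(1+\delta)\big(1+y_1(0)^2\big),\tag{11}$$
$$1+y_1(T)^2\le 2J_T^{\rm MG}\le(1+\delta)\big(1+y_1(T)^2\big).\tag{12}$$
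*For fixed rational $f$, a rational $\Gamma_2$ can be computed from rational $y(0)$ and $\delta$.*

*Proof:* Take $\Gamma_2$ from Proposition 1. Put
$$\varrho=1+|y|^2,\qquad\Phi(\tau)=\int_0^\tau\varrho^\alpha,\qquad\Theta=1+y_1(T)^2.$$
Then $\beta=\beta_0e^{-\gamma\Phi}$.

Below, $\lambda$ denotes constants depending only on $f$, and in particular not on $\gamma$. Only finitely many occur, and we fix $\gamma$ to exceed each of them by at least one. The letter $M$ denotes quantities $c\,\varrho(0)^c$, where the integer $c$ depends only on $f$ and $\gamma$. Both $\lambda$ and $M$ may increase from line to line.

Since $|\varrho'|\le\lambda\varrho^{1+\alpha}$, we have $\varrho\le\varrho(0)e^{\lambda\Phi}$. The degrees of our polynomials are bounded independently of $\gamma$. Hence
$$|y|+|v|+|\hat{\mathbf b}|+|\hat{\mathbf c}|+\|\mathbf a\|\le Me^{\lambda\Phi}.\tag{13}$$
Since $\Phi'\ge1$, we also have
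$$\int_\tau^\infty e^{-\omega\Phi}\le e^{-\omega\Phi(\tau)}\qquad(\omega\ge1).\tag{14}$$

Split $\eta=(\chi,\eta_o,\zeta)$, where $\zeta$ consists of the last three coordinates. The rows of $\mathbf A_2$ and $\mathbf C_2$ belonging to $(\eta_o,\zeta)$ vanish, because the equation for $s$ reads only the column of $V$ containing $z$. Moreover $\mathbf A_2e_o=0$, and $\mathbf C_2e_o=0$ by the last assertion of Lemma 2.

*Firstly, we estimate the MC value.* Under every control, $\eta_o\equiv1$. The first row of $V_2$ and Jensen's inequality then give $2J_T^{\rm MC}\ge1$. Under the zero control the state stays at $x_0$, so
$$2J_T^{\rm MC}\le1+y_1(0)^2+|\mathbf b(0)|^2\le1+y_1(0)^2+M\beta_0^2.\tag{15}$$

*Secondly, we estimate $\zeta$ in equilibrium.* Regard it as a function of $\tau$. It is deterministic and solves
$$-\zeta'=\mathbf b+\mathbf a\zeta,\qquad\zeta|_{\tau=T}=0.$$
By (8), $y_1+\mathbf c^\top\zeta$ has zero derivative. Thus
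$$y_1(\tau)+\mathbf c(\tau)^\top\zeta(\tau)=y_1(T).\tag{16}$$
The last two rows of $\mathbf a$ give
$$-\zeta_2'=\beta-g\zeta_2,\qquad-\zeta_3'=\beta y_d+(1-gy_d)\zeta_2 .$$
Since $g\ge0$, we get $0\le\zeta_2(\tau)\le\int_\tau^T\beta\le\beta(\tau)$. Then (13) and (14) give $|\zeta_3|\le M\beta_0e^{-(\gamma-\lambda)\Phi}$. The remaining coordinate is determined by (16):
$$\zeta_1=\beta\,\big(y_1(T)-y_1(\tau)\big)-\hat{\mathbf c}_2\zeta_2-\hat{\mathbf c}_3\zeta_3.$$
Using (13) again,
$$|\zeta|^2+|\mathbf b+\mathbf a\zeta|^2\le M\beta_0^2\,\Theta\, e^{-(2\gamma-\lambda)\Phi}.\tag{17}$$

*Thirdly, we estimate $\chi$.* It starts at zero. The only variable part of its drift matrix is $\Sigma_1V_1$, whose norm is $|v|\le\varrho^\alpha$. Since $\|\mathbf A_2\|,\|\mathbf C_2\|\le1$ and $\mathbf C_2e_o=0$, Itô's formula gives
$$\frac d{dt}\mathbb E|\chi|^2\le5\varrho^\alpha\,\mathbb E|\chi|^2+|\zeta|^2.$$
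By Gronwall's inequality, (14) and (17), at time to go $\tau$ we have
$$\mathbb E|\chi|^2\le\int_\tau^Te^{5\Phi}|\zeta|^2\le M\beta_0^2\,\Theta\, e^{-(2\gamma-\lambda)\Phi(\tau)}.\tag{18}$$

*Finally, we evaluate (10).* We have $|\breve u_i|^2\le|v|^2|\chi|^2+|\mathbf b+\mathbf a\zeta|^2$. By (13), (14), (17) and (18), the integral in (10) is at most $M\beta_0^2\Theta$.

In the terminal term, the first row of $V_2$ contributes $1$. By (16) at $\tau=0$, the second row contributes exactly $y_1(T)^2$. The other three rows contribute at most $M\beta_0^2\Theta$, by (17). The blocks $s,Y,Z,V_1$ of $X(0)$ are polynomials in $y(0)$ and act only on $\chi$, so (18) gives the same bound for them. Therefore
$$\Theta\le2J_T^{\rm MG}\le(1+M\beta_0^2)\Theta.$$

Choosing $\beta_0$ with $M\beta_0^2\le\delta$ proves (12) and, by (15), also (11). The explicit form of $M$ gives the computability assertion. ∎

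Any price of anarchy is at least one, by (1), and equals one at $T=0$. Under (A1)–(A2) it is also continuous in $T$ wherever $J_T^{\rm MC}>0$. Up to an arbitrarily small relative error, these are the only restrictions.

**Theorem 1.** *There are a basic system with rational matrices and an initial state $x_0$ with the following property. For every continuous $\rho:[0,\infty)\to[1,\infty)$ with $\rho(0)=1$ and every $\varepsilon>0$, there is a real matrix $\Gamma_2$ such that, for all $T\ge0$, (MG) has a unique equilibrium and*
$$1\le2J_T^{\rm MC}\le1+\varepsilon,\qquad\frac{\rho(T)}{1+\varepsilon}\le\frac{J_T^{\rm MG}}{J_T^{\rm MC}}\le(1+\varepsilon)\rho(T).$$

*Proof:* Apply Proposition 2 to the vector field of (F1). Let $4\delta=\log(1+\varepsilon)$, and choose a solution with $|y_1-\sqrt{\rho-1}|\le\delta$ on $[0,\infty)$. The function $t\mapsto\log(1+t^2)$ is 1-Lipschitz, so (11) and (12) give
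$$0\le\log(2J_T^{\rm MC})\le2\delta,\qquad|\log(2J_T^{\rm MG})-\log\rho(T)|\le2\delta.$$
These imply both bounds. Uniqueness follows from Lemma 1. ∎

*Remark 2:* No basic system with $C_0=0$ has this property with (A2) in force. In that case Radon's lemma gives $P_3=U_2U_1^{-1}$, where $(U_1,U_2)$ solves a constant-coefficient linear equation and $U_1(0)=I$. The equilibrium state is $U_1(T-t)U_1(T)^{-1}x_0$, and so $J_T^{\rm MG}\le ce^{cT}/\det U_1(T)^2$. The determinant is a nonzero exponential polynomial. Hence $\liminf_{T\to\infty}T^{-1}\log J_T^{\rm MG}<\infty$, which excludes $\rho(T)=e^{T^2}$.

One might still hope for a test that recognizes, from the coefficients, when MG is a good substitute for MC on all horizons. No such test exists.

**Theorem 2.** *There are a basic system with rational matrices and an initial state $x_0$ such that the following holds for every $\varepsilon>0$. No algorithm, given a rational $\Gamma_2$, distinguishes between*

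*(a) $J_T^{\rm MG}\le(1+\varepsilon)J_T^{\rm MC}$ for all $T$;*

*(b) $\sup_TJ_T^{\rm MG}/J_T^{\rm MC}=\infty$.*

*This remains true if the input is promised to satisfy (A2) and one of (a), (b).*

*Proof:* We follow the encoding of [17], [18]. Let $\mathsf p$ be as in (F2). For $\omega=(\omega_0,\dots,\omega_s)$, put
$$\mathsf P(\ell,\omega)=\omega_0^{\deg\mathsf p}\,\mathsf p(\ell,\omega_1/\omega_0,\dots,\omega_s/\omega_0).$$
Choose an integer polynomial $\mathsf M\ge10$ such that $\mathsf M(\ell,\omega)\ge2+2\|\nabla_\omega\mathsf P(\ell,\tilde\omega)\|_1$ whenever $\|\tilde\omega-\omega\|_\infty\le1$. Define
$$\varphi(\ell,\omega)=1-4(\omega_0-3)^2-\mathsf M^2\Big(\mathsf P^2+\sum_{j=0}^s\sin^2\omega_j\Big).$$

If $\mathsf p(\ell,\mathbf n)=0$ for an integer vector $\mathbf n$, then $\varphi>0$ at $\omega=\pi(1,\mathbf n)$. Conversely, suppose $\varphi(\ell,\omega)>0$. Then $|\mathsf P|<1/\mathsf M$, and each $\omega_j$ is within $2/\mathsf M$ of some integer multiple $\pi n_j$. Since $|\omega_0-3|<1/2$, we have $n_0=1$. The mean value theorem gives
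$$\pi^{\deg\mathsf p}\,|\mathsf p(\ell,\mathbf n)|<\frac1{\mathsf M}+\frac{\mathsf M-2}{\mathsf M}<1,$$
so $\mathsf p(\ell,\mathbf n)=0$.

Let $\omega_j(\tau)=\tau\sin(\tau^{2j+1})$. Every point of $\mathbb R^{s+1}$ is a limit point of this curve as $\tau\to\infty$. Indeed, on $[\tau,\tau+7\tau^{-2j}]$ the coordinate $\omega_j$ takes every value in $[-\tau,\tau]$, while the earlier coordinates change by $O(1/\tau)$. So the coordinates can be adjusted one after another.

Consequently $h(\tau)=\tau\varphi(\ell,\omega(\tau))$ is nonpositive if $\mathsf p(\ell,\cdot)$ has no integer zero, and is unbounded above otherwise.

Fix a rational $\delta>0$ with $(1+\delta)(1+\delta^2)\le1+\varepsilon$. The functions
$$y_1=\delta e^{h},\quad\ell,\quad\sin(\tau^{2j+1}),\quad\cos(\tau^{2j+1}),\quad\sin\omega_j,\quad\cos\omega_j,\quad\tau$$
form a global solution of one integer polynomial system, which does not depend on $\ell$ or $\delta$. Their initial values are rational.

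Proposition 2 thus computes a rational $\Gamma_2$ from $\ell$. By (11) and (12), case (b) holds if $\mathsf p(\ell,\cdot)$ has an integer zero, and case (a) holds otherwise. An algorithm separating the two cases would contradict (F2). ∎

### D. A robust example

The coupling matrices above are finely tuned. We now give an example that survives perturbation of all the coefficients in (2). Consider the Lorenz field
$$F(\xi)=\Lambda\xi+\xi_1\begin{pmatrix}0\\-\xi_3\\\xi_2\end{pmatrix},\qquad\Lambda=\begin{pmatrix}-10&10&0\\28&-1&0\\0&0&-8/3\end{pmatrix}.$$
It has a robust strange attractor [24]. It points strictly into the ball $\mathbb B$ of radius $50$ about $38e_3$, because
$$\langle F(\xi),\xi-38e_3\rangle=-10\xi_1^2-\xi_2^2-\tfrac83\xi_3(\xi_3-38)$$
is negative on $\partial\mathbb B$.

**Theorem 3.** *Let $n=m=22$, $x_0=e_1$ and $\delta>0$. There are $\epsilon>0$ and a nonempty open set of models satisfying (A1)–(A2) with the following property. Each model has a vector field $\tilde F$ with $\|\tilde F-F\|_{C^2(\mathbb B)}<\delta$, and an orbit $\tilde y$ of $\tilde F$, such that*
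$$\limsup_{T\to\infty}J_T^{\rm MC}\le\delta,\qquad\limsup_{T\to\infty}\big|2J_T^{\rm MG}-|\tilde y(\epsilon T)|^2\big|\le\delta.$$
*The field $\tilde F$ does not depend on $(G,\Gamma_2)$, and varying these two matrices produces every orbit starting in the interior of $\mathbb B$.*

*Proof:* *Firstly, we define a central model.* In Lemma 3 take $\mu=1$, $\kappa=3$, $L=1$, and
$$V=\begin{pmatrix}U&z\\0&v\end{pmatrix}\in\mathbb R^{4\times2},\qquad\Sigma=e_1e_4^\top,\qquad\mathcal L(\xi)=\begin{pmatrix}(0,-\xi_3,\xi_2)^\top&0\\0&\xi_1\end{pmatrix}.$$
Then $p=22$ and $q=8$. Make $X$ square by adding 14 zero columns. Extend $\mathbf A_2$ by $-\frac12I$, and extend $\mathbf C_2$ and $\mathbf S$ by zeros.

At $\epsilon=0$, every constant $\xi$ satisfies (7) with $U=(0,-\xi_3,\xi_2)^\top$, $v=\xi_1$ and $z=Uv=F(\xi)-\Lambda\xi$. We obtain a graph of stationary points $X(\xi)$, whose first block is $s=\xi$.

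Set $B=R=\Gamma_1=I$ and
$$A=\mathbf A_1^\top+\tfrac12I,\quad\mathcal A=\mathbf A_2-\tfrac12I,\quad\mathcal B=-\mathbf S,\quad C_0=\theta^{-1}\mathbf C_1^\top,\quad\mathcal C_0=\theta\mathbf C_2,$$
with all other diffusion coefficients zero. Then (RE3) is (4), for every $\theta>0$.

For $K=0$, and for $K=X(\xi)$ with $\xi\in\mathbb B$, the matrix $\mathcal A_K=\mathcal A-\mathcal BK$ is bounded and upper triangular, with diagonal $(-\frac12,-1,\dots,-1)$. Hence there is one diagonal matrix $\Delta>0$ such that, for all these $K$ and all small $\theta$,
$$\Delta\mathcal A_K+\mathcal A_K^\top\Delta+\mathcal C_0^\top\Delta\,\mathcal C_0\le-\tfrac12\Delta.\tag{19}$$
For $K=X(\xi)$, let $\Pi_\xi$ be the unique solution of
$$\Pi\mathcal A_K+\mathcal A_K^\top\Pi+\mathcal C_0^\top\Pi\,\mathcal C_0+K^\top K=0.$$
At $\theta=0$, the $(1,1)$ entry of this equation reads $(\Pi_\xi)_{11}=|\xi|^2$. Fix $\theta>0$ so small that (19) holds and $|(\Pi_\xi)_{11}-|\xi|^2|\le\delta/2$ on $\mathbb B$.

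Finally put $Q=\sigma^2I-\sigma(A+A^\top+C_0^\top C_0)$, evaluated at $\epsilon=0$. For large $\sigma$ we have $Q>0$, and $P_1=\sigma I$ is a stationary point of (RE1) with Hurwitz linearization.

*Secondly, we perturb the model.* At $\epsilon=0$, the linearization of (4) at $X=X(\xi)$ is
$$H\mapsto(\mathbf A_1+X\mathbf S)H+H(\mathbf A_2+\mathbf SX)+\mathbf C_1H\mathbf C_2.$$
The first two terms preserve block rows, and $\mathbf C_1$ is strictly block lower triangular. So the third term does not affect the spectrum. The matrix $\mathbf A_1+X\mathbf S$ has three zero eigenvalues, the matrix $\mathbf A_2+\mathbf SX$ has one, and all their other eigenvalues equal $-\frac12$. The linearization therefore has exactly three zero eigenvalues, and the others are $-\frac12$ or $-1$.

Add an arbitrary perturbation $\epsilon\varpi$, with $\varpi$ small, to all data except $(G,\Gamma_2)$. Then (F3) applies to (RE1) and (RE3) along the graph $(\sigma I,X(\xi))$.

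At $\epsilon=0$, the $s$-component of the vector field is a product of two off-diagonal blocks of $P_3$, so it vanishes to second order on this graph. The flow on the perturbed graph is therefore $s'=\epsilon\tilde F(s;\epsilon,\varpi)$, where $\tilde F$ is $C^2$ and
$$\tilde F(s;0,0)=\Lambda s+z=F(s).$$
For small $\epsilon$ and $\varpi$, the field $\tilde F$ is $\delta$-close to $F$ and points into $\mathbb B$.

Admit every $(G,\Gamma_2)$ for which $(G,G(I-\Gamma_2))$ lies in a small neighborhood given by (F3) and projects over the interior of $\mathbb B$. For fixed $\epsilon>0$, this defines an open set of models, and every such projection occurs. On this set (A2) holds, and for some $c>0$,
$$P_1(\tau)=\sigma I+O(\epsilon+e^{-c\tau}),\qquad K_3(\tau)=X(\tilde y(\epsilon\tau))+O(\epsilon+e^{-c\tau}).$$

*Thirdly, we compute the costs.* Replace $K_3$ in (3) by a gain $K(\tau)$. By Itô's formula, the resulting (MC) cost is $\frac12x_0^\top\Pi(T)x_0$, where $\Pi(0)=(I-\Gamma_2)^\top G(I-\Gamma_2)$ and
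$$
\begin{aligned}
\Pi'={}&\Pi\mathcal A_K+\mathcal A_K^\top\Pi+(\mathcal C_0-\mathcal D_0K)^\top\Pi(\mathcal C_0-\mathcal D_0K)+K^\top RK\\
&+(\mathcal C-\mathcal DK)^\top P_1(\mathcal C-\mathcal DK)+(I-\Gamma_1)^\top Q(I-\Gamma_1).
\end{aligned}
$$
By (19), for small $\epsilon$ and large $\tau$ this linear equation is uniformly exponentially stable, both for $K=K_3$ and for $K=0$.

For $K=K_3$, the cost is $J_T^{\rm MG}$. The difference $\Pi-\Pi_{\tilde y(\epsilon\tau)}$ solves the stable equation with forcing $O(\epsilon+e^{-c\tau})$, and so is eventually $O(\epsilon)$. For $K=0$, the cost bounds $J_T^{\rm MC}$ from above, and the forcing is $O(\epsilon)$. Both assertions follow for small $\epsilon$. ∎

## IV. Conclusion

With multiplicative common noise, the inequality $J^{\rm MC}\le J^{\rm MG}$ has no general converse. A single system approximates every continuous profile $\rho\ge1$ with $\rho(0)=1$, and near-efficiency on all horizons is undecidable. Indefinite weights, controlled diffusion and multiple equilibria play no part in these two results.

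Theorems 1 and 2 use very large state dimensions and finely tuned coupling matrices, and they concern all horizons at once. They leave room for bounds under weak coupling or monotonicity. Theorem 3 shows that irregular dependence on the horizon is already robust in dimension 22. We do not know the smallest dimension in which it occurs.
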